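# A Short Proof of the Online Frank–Wolfe Regret Bound: Moving the Comparator

Claude

*Autonomous unpublished manuscript*

## Abstract

This work revisits the regret guarantee that Weibel, Gaillard, Koolen and Taylor obtained for online Frank–Wolfe with convex losses. It (i) proves that guarantee by a short induction, using one oracle inequality and one application of Young's inequality per round, (ii) lowers the bound from $1.76\,LDT^{3/4}$ to $1.54\,LDT^{3/4}$ for the same algorithm and tuning, and (iii) recovers their anytime guarantee from the same lemma, also with a smaller constant.

The induction is carried out for all comparators at once, and each step moves the comparator slightly towards the answer of the oracle. This removes the usual comparison with follow the regularized leader, along with the sum-of-squares verification of the original proof.

## 1 INTRODUCTION

This work is about online convex optimization over a domain $\mathcal K$ that can be accessed only by minimizing linear functions. In round $t$, a learner selects $x_t\in\mathcal K$, is charged $\ell_t(x_t)$, and receives a (sub)gradient $g_t$ of $\ell_t$ at $x_t$. Its *regret* against a comparator $x_\star\in\mathcal K$ is

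$$
R_T\triangleq\sum_{t=1}^T\big\{\ell_t(x_t)-\ell_t(x_\star)\big\}\;\le\;\sum_{t=1}^T\langle g_t,x_t-x_\star\rangle, \tag{1}
$$

where the inequality holds by convexity.

**Assumptions and problem setup.** The set $\mathcal K\subset\mathbb R^d$ is non-empty, compact and convex, with Euclidean diameter at most $D$. The losses are convex and $L$-Lipschitz, which we use only through (1) and $\|g_t\|\le L$. Every bound below holds for each realized sequence of gradients, so the losses may be chosen adaptively.

**Related work.** The online Frank–Wolfe algorithm (OFW) and its $O(T^{3/4})$ regret are due to Hazan and Kale (2012), who built on Frank and Wolfe (1956). The textbook analysis (Hazan, 2016, Theorem 7.3) gives $8LDT^{3/4}$ by showing that OFW stays close to follow the regularized leader (FTRL).

Weibel et al. (2026a) used semidefinite programming to design a better tuning and a potential-based proof, reaching $1.76\,LDT^{3/4}$. Their proof also tracks the FTRL iterates. In each round it combines four optimality conditions, which leaves a quadratic form with a free multiplier. A Schur complement and a discriminant computation then show that some multiplier makes this form non-negative. Weibel et al. (2026b) extend the same argument to several oracle calls per round. Aggarwal (2026) obtains the rate $T^{3/4}$ for a different, blocked algorithm, with a larger constant. We know of no earlier proof of the theorem of Weibel et al. (2026a) by another route.

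The exponent $3/4$ is now known to be optimal for dimension-free guarantees (Sinha, 2026; Aggarwal, 2026; Weibel et al., 2026b). For deterministic learners making one oracle call per round, Sinha (2026) proves the lower bound $2^{-1/4}LDT^{3/4}$.

**Algorithmic setup.** We study Algorithm 1 of Weibel et al. (2026a), with ties in the linear minimization broken arbitrarily.

> **Algorithm 1** (online Frank–Wolfe). Take $x_1\in\mathcal K$, $\eta>0$ and $\sigma\in(0,1]$. In round $t=1,\dots,T$, play $x_t$, receive $g_t$, and set
>
> $$\mathrm{dir}_t=\eta\sum_{s=1}^t g_s+(x_t-x_1),\qquad v_t\in\arg\min_{v\in\mathcal K}\langle \mathrm{dir}_t,v\rangle,\qquad x_{t+1}=(1-\sigma)x_t+\sigma v_t .$$

For $T\ge3$, their tuning is

$$
\eta=\frac{D}{2L}\Big(\frac3T\Big)^{3/4},\qquad \sigma=\sqrt{\frac3T}. \tag{2}
$$

Their main result (Weibel et al., 2026a, Theorem 3.1) is that, under (2),

$$
R_T\le \frac{C\,D}{L\,3^{3/4}T^{1/4}}\sum_{t=1}^T\|g_t\|^2+\frac{L}{D\,3^{3/4}T^{1/4}}\sum_{t=1}^T\|x_t-v_t\|^2+\frac{L\,T^{3/4}}{D\,3^{3/4}}\|x_\star-x_1\|^2 \tag{3}
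$$

with $C=2$, and hence $R_T\le \frac{4}{3^{3/4}}LDT^{3/4}$.

**Contributions.** Section 2.1 proves (3) with $C=3/2$, which implies the original theorem term by term. The proof is contained in that subsection and relies on no outside result. It involves no FTRL iterate, projection or undetermined multiplier, and it is valid for all $\eta$ and $\sigma$.

Two by-products follow. Section 2.2 lowers the constant of the anytime guarantee from $2.20$ to $2.02$. Section 2.3 explains the choice of coefficients and gives a tuning with regret at most $\sqrt2\,LDT^{3/4}$.

## 2 REGRET BOUND FOR ONLINE FRANK–WOLFE

### 2.1 Regret bound and its proof

**Theorem 2.1.** *Let $T\ge1$, $\eta>0$ and $\sigma\in(0,1]$. Against every $x_\star\in\mathcal K$, Algorithm 1 satisfies*

$$
R_T\le\frac{\eta}{\sigma}\sum_{t=1}^T\|g_t\|^2+\frac{\sigma^2}{6\eta}\sum_{t=1}^T\|x_t-v_t\|^2+\frac1{2\eta}\|x_\star-x_1\|^2. \tag{4}
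$$

*For $T\ge3$ and the tuning (2), this is (3) with $C=3/2$, and therefore*

$$
R_T\le\frac{7}{2\cdot3^{3/4}}LDT^{3/4}<1.54\,LDT^{3/4}.
$$

The proof uses a potential, in the spirit of Bansal and Gupta (2019). Its form is taken from Weibel et al. (2026a, Lemma 3.2), who evaluate it at the FTRL iterate and have $1/6$ where we have $1/8$. We leave the point of evaluation free, and let it change from one round to the previous one.

**Lemma 2.2.** *For $0\le t\le T$ and $u\in\mathcal K$, let*

$$
\phi_t(u)\triangleq\sum_{s=1}^t\langle g_s,x_s-u\rangle-\frac1{2\eta}\|u-x_1\|^2+\frac1{8\eta}\|u-x_{t+1}\|^2 .
$$

*For every $1\le t\le T$ and $u\in\mathcal K$, the point $z=\dfrac{3u+\sigma v_t}{3+\sigma}$ lies in $\mathcal K$, and*

$$
\phi_t(u)-\phi_{t-1}(z)\;\le\;B_t\triangleq\frac\eta\sigma\|g_t\|^2+\frac{\sigma^2}{6\eta}\|x_t-v_t\|^2 .
$$

We first deduce the theorem and then prove the lemma.

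*Proof of Theorem 2.1.* We have $\phi_0(u)=-\frac3{8\eta}\|u-x_1\|^2\le0$, and Lemma 2.2 gives $\max_{\mathcal K}\phi_t\le\max_{\mathcal K}\phi_{t-1}+B_t$. Together with (1), this yields

$$
R_T-\frac1{2\eta}\|x_\star-x_1\|^2\;\le\;\phi_T(x_\star)\;\le\;\sum_{t=1}^TB_t ,
$$

which is (4). Under (2), the three coefficients are

$$
\frac\eta\sigma=\frac{(3/2)\,D}{L\,3^{3/4}T^{1/4}},\qquad \frac{\sigma^2}{6\eta}=\frac{L}{D\,3^{3/4}T^{1/4}},\qquad\frac1{2\eta}=\frac{L\,T^{3/4}}{D\,3^{3/4}} .
$$

The last claim follows from $\|g_t\|\le L$, $\|x_t-v_t\|\le D$ and $\|x_\star-x_1\|\le D$. ∎

*Proof of Lemma 2.2.* The point $z$ is a convex combination of $u$ and $v_t$, so it lies in $\mathcal K$. The algorithm and the claim are unchanged when all points are translated by a common vector, so we place the origin at $x_t$. With $G_t=\sum_{s=1}^tg_s$, we then have $\mathrm{dir}_t=\eta G_t-x_1$ and $x_{t+1}=\sigma v_t$. Subtracting the potentials term by term gives

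$$
\begin{aligned}
\eta\big(\phi_t(u)-\phi_{t-1}(z)\big)
&=\eta\langle G_t,z-u\rangle-\eta\langle g_t,z\rangle+\tfrac12\big(\|z-x_1\|^2-\|u-x_1\|^2\big)+\tfrac18\big(\|u-\sigma v_t\|^2-\|z\|^2\big)\\
&=\langle\mathrm{dir}_t,z-u\rangle-\eta\langle g_t,z\rangle+\tfrac38\|z\|^2+\tfrac18\|u-\sigma v_t\|^2-\tfrac12\|u\|^2 .
\end{aligned}
$$

Since $z-u=\frac{\sigma}{3+\sigma}(v_t-u)$, the definition of $v_t$ gives $\langle\mathrm{dir}_t,z-u\rangle\le0$. For the next two terms, Young's inequality and $\frac\sigma4+\frac38\le\frac{(3+\sigma)^2}{24}$ give

$$
-\eta\langle g_t,z\rangle+\tfrac38\|z\|^2\;\le\;\tfrac{\eta^2}\sigma\|g_t\|^2+\big(\tfrac\sigma4+\tfrac38\big)\|z\|^2\;\le\;\tfrac{\eta^2}\sigma\|g_t\|^2+\tfrac1{24}\|3u+\sigma v_t\|^2 .
$$

In the remaining squares, the terms in $\|u\|^2$ and in $\langle u,v_t\rangle$ cancel:

$$
\tfrac1{24}\|3u+\sigma v_t\|^2+\tfrac18\|u-\sigma v_t\|^2-\tfrac12\|u\|^2=\tfrac{\sigma^2}6\|v_t\|^2 . \tag{5}
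$$

Hence $\eta\big(\phi_t(u)-\phi_{t-1}(z)\big)\le\frac{\eta^2}{\sigma}\|g_t\|^2+\frac{\sigma^2}6\|v_t\|^2=\eta B_t$. ∎

### 2.2 Extension to the anytime tuning

For an unknown horizon, Weibel et al. (2026a, Algorithm 3) run round $t$ of Algorithm 1 with $(\eta_{t+1},\sigma_{t+1})$ in place of $(\eta,\sigma)$, where

$$
\eta_t=\frac D{2L}\Big(\frac3t\Big)^{3/4},\qquad\sigma_t=\min\Big(1,\sqrt{\frac3t}\Big). \tag{6}
$$

Their Theorem 3.3 bounds the regret by $\frac5{3^{3/4}}LDt^{3/4}$, through a second sum-of-squares computation. Lemma 2.2 concerns a single round with arbitrary parameters, so it can be reused directly. The summation is done in Appendix A.1.

**Theorem 2.3.** *With the parameters (6), anytime online Frank–Wolfe satisfies, for every $x_\star\in\mathcal K$ and every $t\ge1$,*

$$
R_t\le\frac{55}{12\cdot3^{3/4}}LDt^{3/4}<2.02\,LDt^{3/4}.
$$

### 2.3 Why the proof of Theorem 2.1 works

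Unrolling the induction produces a sequence of comparators that runs backwards in time:

$$
z_{T+1}=x_\star,\qquad z_t=\frac{3z_{t+1}+\sigma v_t}{3+\sigma}.
$$

Thus $x_t$ averages $x_1$ with the past oracle answers, while $z_t$ averages $x_\star$ with the present and future ones. The point $z_t$ takes over the role of the FTRL iterate. Being an explicit average, it brings no optimality conditions into the proof. The steps $x_t\to x_{t+1}$ and $z_{t+1}\to z_t$ both head for the same point $v_t$, and their lengths are matched so that the cross terms in (5) cancel.

This argument has several precedents. An induction whose hypothesis holds for all comparators, and is applied to a different one at each step, is the pattern of the be-the-leader lemma (Kalai and Vempala, 2005). Comparators built by repeated convex combinations appear in the last-iterate analysis of the subgradient method by Zamani and Glineur (2023). Finally, Weibel et al. (2026a, Section 2.2) observed numerically that $v_t$ need only be compared with later oracle answers and with $x_\star$. The point $z_{t+1}$ supplies explicit weights for those comparisons.

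The number $3$ in the definition of $z$ was chosen to reproduce the last two coefficients of (3). Any $k>0$ can replace it, and for $k=1$ the identity (5) becomes the parallelogram law. Appendix A.2 gives the details.

**Proposition 2.4.** *In the setting of Theorem 2.1, for every $k>0$,*

$$
R_T\le\frac{(k+1)\eta}{4\sigma}\sum_{t=1}^T\|g_t\|^2+\frac{\sigma^2}{2k\eta}\sum_{t=1}^T\|x_t-v_t\|^2+\frac1{2\eta}\|x_\star-x_1\|^2 .
$$

*In particular, $\sigma=T^{-1/2}$ and $\eta=\sqrt2\,D/(LT^{3/4})$ give $R_T\le\sqrt2\,LDT^{3/4}$ for all $T\ge1$.*

## 3 CONCLUSION

Moving the comparator towards the oracle's answer reduces the analysis of OFW to one oracle inequality, Young's inequality and a weighted parallelogram law. This gives (i) the main theorem of Weibel et al. (2026a), (ii) their anytime theorem, both with smaller constants, and (iii) a tuning whose guarantee is within a factor $2^{3/4}$ of the lower bound of Sinha (2026).

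We do not claim that these constants are tight. The computations of Weibel et al. (2026a) suggest a worst-case constant near $1.18$ for the tuning (2), and near $1$ for the best fixed-coefficient method. Two questions remain: (1) Can a time-dependent weight $k$, with a finer use of the diameter bound, reach these values? (2) Does the argument also shorten the analysis with several oracle calls per round?

## A Omitted proofs

This appendix proves the two by-products. Theorem 2.1 does not depend on it.

### A.1 Detailed proof of Theorem 2.3

Write $\phi_t(u;\eta)$ to display the parameter in the potential. The proof of Lemma 2.2 uses only the update of round $t$, so it applies with $(\eta_{t+1},\sigma_{t+1})$. For each $u\in\mathcal K$, it provides $z\in\mathcal K$ such that

$$
\phi_t(u;\eta_{t+1})\le\phi_{t-1}(z;\eta_{t+1})+b_t,\qquad b_t\triangleq\frac{\eta_{t+1}}{\sigma_{t+1}}L^2+\frac{\sigma_{t+1}^2}{6\eta_{t+1}}D^2 .
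$$

Since $\eta_{t+1}\le\eta_t$, changing the parameter costs

$$
\phi_{t-1}(z;\eta_{t+1})-\phi_{t-1}(z;\eta_t)=\Big(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Big)\Big(\frac{\|z-x_t\|^2}8-\frac{\|z-x_1\|^2}2\Big)\le\frac{D^2}8\Big(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Big).
$$

These costs telescope. Starting from $\phi_0(\cdot\,;\eta_1)\le0$, induction gives $\phi_t(x_\star;\eta_{t+1})\le\sum_{s=1}^tb_s+D^2/(8\eta_{t+1})$. By (1),

$$
R_t\le\phi_t(x_\star;\eta_{t+1})+\frac{D^2}{2\eta_{t+1}}\le b_1+\sum_{s=2}^tb_s+\frac{5D^2}{8\eta_{t+1}} .
$$

Let $c=3^{-3/4}LD$. We have $\sigma_2=1$, and $\sigma_{s+1}=\sqrt{3/(s+1)}$ for $s\ge2$. The three terms therefore satisfy

$$
\begin{aligned}
b_1&=\Big(\tfrac12\big(\tfrac32\big)^{3/4}+\tfrac13\big(\tfrac23\big)^{3/4}\Big)LD<LD<2.3\,c,\\
\sum_{s=2}^tb_s&=\tfrac52\,c\sum_{s=2}^t(s+1)^{-1/4}\le\tfrac52\,c\int_1^t\tau^{-1/4}\,\mathrm d\tau=\tfrac{10}3\,c\,\big(t^{3/4}-1\big),\\
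\frac{5D^2}{8\eta_{t+1}}&=\tfrac54\,c\,(t+1)^{3/4}\le\tfrac54\,c\,\big(t^{3/4}+\tfrac34\big),
\end{aligned}
$$

where the last step uses the concavity of $\tau\mapsto\tau^{3/4}$ and $t\ge1$. Since $2.3-\frac{10}3+\frac{15}{16}<0$, their sum is at most $\big(\frac{10}3+\frac54\big)c\,t^{3/4}=\frac{55}{12}\,c\,t^{3/4}$. ∎

### A.2 Detailed proof of Proposition 2.4

Replace $\frac1{8\eta}$ by $\frac1{2(k+1)\eta}$ in the definition of $\phi_t$, and take $z=\frac{ku+\sigma v_t}{k+\sigma}\in\mathcal K$. We still have $\phi_0\le0$. With the origin at $x_t$, the subtraction in the proof of Lemma 2.2 now reads

$$
\eta\big(\phi_t(u)-\phi_{t-1}(z)\big)=\langle\mathrm{dir}_t,z-u\rangle-\eta\langle g_t,z\rangle+\frac{k\|z\|^2+\|u-\sigma v_t\|^2}{2(k+1)}-\frac12\|u\|^2 .
$$

The first term is non-positive by the definition of $v_t$. Young's inequality bounds the second by $\frac{(k+1)\eta^2}{4\sigma}\|g_t\|^2+\frac\sigma{k+1}\|z\|^2$. Since $k+2\sigma\le(k+\sigma)^2/k$, the terms that do not involve $g_t$ add up to at most

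$$
\frac{\frac1k\|ku+\sigma v_t\|^2+\|u-\sigma v_t\|^2}{2(k+1)}-\frac12\|u\|^2=\frac{\sigma^2}{2k}\|v_t\|^2 .
$$

Summing over rounds as in the proof of Theorem 2.1 gives the first claim.

For $k=1$ and $\sigma=T^{-1/2}$, that claim yields $R_T\le\frac\eta2L^2T^{3/2}+\frac{D^2}\eta$. The right-hand side equals $\sqrt2\,LDT^{3/4}$ for the stated value of $\eta$. ∎
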